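# On the PSPACE-hardness of synthesizing bounded control policies from linear-Gaussian examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how hard it is to design a policy that imitates example behavior, in the Kullback-Leibler sense, while respecting actuator limits that the examples ignore. The plant is stable, linear, time-invariant and fully observed, with a constant drift and additive Gaussian noise. The examples come from a noisy linear feedback on the same plant, and all densities are known. Each input must lie in $[0,1]$, either almost surely or in conditional mean. Without these limits, copying the examples is optimal. With them, when the state and input dimensions are part of the instance, we prove that approximating the optimal cost within any fixed polynomial factor is PSPACE-hard, even for polynomially bounded integer coefficients. The same holds for input-constrained linear-quadratic control of such plants. Moreover, unless PSPACE = MA, there are instances on which no polynomial-size digital controller achieves such a factor, however much time is spent on its design. The proof embeds an interactive proof system in the convex control problem, using the actuator limits to turn Gaussian noise into coin flips.

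## 1 Introduction

Designing a controller from examples of good behavior avoids the need to specify a cost by hand. In fully probabilistic design (Kárný, 1996), one minimizes the Kullback-Leibler (KL) divergence between the law of the closed-loop trajectory and a reference law. Gagliardi and Russo (2022) take the reference from example data and add actuation constraints that the examples need not satisfy. They show that each step of the resulting problem is convex, and give the optimal policy through a backward recursion.

That recursion runs over functions of the state, so it does not tell us whether the policy can be computed for a system with many states. The most promising case is the linear-Gaussian one, where the unconstrained problem reduces to a Riccati equation. We show that limits on the inputs make this case PSPACE-hard, even to solve very coarsely. We first review related work.

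**Probabilistic control design.** KL control is linearly solvable when the controller can reshape the whole transition law (Todorov, 2009), which is not the case for a plant with exogenous noise. The constrained recursion has been implemented on discretized spaces (Ferrentino et al., 2021). Simulation-based planners avoid grids, but their guarantees are not polynomial in the effective horizon (Grill et al., 2019; Meunier et al., 2025). For linear-quadratic problems with bounded inputs, the usual approach is to optimize over restricted policy classes (Chatterjee et al., 2011) or to compute performance bounds (Wang and Boyd, 2009).

**Complexity of stochastic control.** PSPACE-hardness is classical for games against nature and for partially observed problems (Papadimitriou, 1985; Papadimitriou and Tsitsiklis, 1987); see the survey by Blondel and Tsitsiklis (2000). These reductions rely on discrete decisions, and they do not give convex problems with additive noise.

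For convex problems, the closest results come from stochastic linear programming:

- Two-stage programs are #P-hard at exponentially fine accuracy (Dyer and Stougie, 2006; Hanasusanto et al., 2016).
- Multistage programs are PSPACE-hard when the decisions change the distribution of the noise (Dyer and Stougie, 2006).
- At moderate accuracy there are efficient methods when either the number of stages or the dimension is fixed (Swamy and Shmoys, 2012; Lan, 2022).

Shapiro and Nemirovski (2005) argued, without a hardness proof, that general multistage programs are intractable even at moderate accuracy. We are not aware of such a proof for exogenous noise, nor of an inapproximability result for fully observed linear-Gaussian control with bounded inputs.

### Contributions of this paper

All results are worst-case statements in which the dimensions grow with the instance. The plants are time-invariant, have a constant drift and satisfy $A^2=0$. Our contributions are as follows:

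- we prove that approximating the optimal KL cost within any fixed polynomial factor is PSPACE-hard, whether the limits apply to the inputs or only to their conditional means (Theorem 1, Corollary 1). For hard limits, polynomial space also suffices (Proposition 1);
- we prove the same hardness for the linear-quadratic cost;
- we show that polynomial-size digital controllers cannot always achieve such a factor, unless PSPACE = MA (Corollary 3);
- as a by-product, we obtain PSPACE-hardness at inverse-polynomial accuracy for multistage stochastic linear programs with independent Gaussian right-hand sides (Corollary 2).

We borrow three ideas: the interactive proof for PSPACE (Lund et al., 1992; Shamir, 1992), in the version of Shen (1992); the description of policies by flows (Manne, 1960); and the use of interactive proofs to rule out compact policies, which Allender et al. (2002) applied to factored Markov decision processes. The new step is to carry out the protocol with linear equations, box constraints and additive Gaussian noise alone, and at almost no cost when the statement being proved is true.

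Sections 2 and 3 give the preliminaries and the control problem. Section 4 contains the main results, and Section 5 derives their consequence for controllers. Section 6 illustrates the construction.

## 2 Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell^1$ norm and $\mathcal N(\mu,I)$ for the Gaussian density with mean $\mu$ and identity covariance. A *cube* is a set $[0,1]^m$. We use the Gaussian concentration inequality (Boucheron et al., 2013, Theorem 5.6): if $Y$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(Y>\mathbb EY+t)\le e^{-t^2/(2\ell^2)}$ for $t>0$.

### 2.1 The Kullback-Leibler divergence

For densities $\pi$ and $g$, let $\mathcal D_{\rm KL}(\pi\|g):=\int\pi\ln(\pi/g)$.

**Property 1.** *Let $U$ have density $\pi$ on $\mathbb R^m$, and suppose that $D:=\mathcal D_{\rm KL}(\pi\|\mathcal N(\mu,I))$ is finite. Then*

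$$D\ge\tfrac14\mathbb E\|U-\mu\|^2-\tfrac m2\ln2,\qquad D\ge\tfrac12\|\mathbb EU-\mu\|^2 .$$

*Proof:* Apply the Donsker-Varadhan inequality $\mathcal D_{\rm KL}(\pi\|g)\ge\mathbb E_\pi h-\ln\mathbb E_ge^h$, first with $h(u)=\|u-\mu\|^2/4$ and then with $h(u)=\langle\mathbb EU-\mu,u-\mu\rangle$. □

### 2.2 Complexity classes

Deciding whether a quantified Boolean formula $\Psi$ with a 3-CNF matrix is true is PSPACE-complete (Stockmeyer and Meyer, 1973). We denote its length by $|\Psi|$. The class BPP is randomized polynomial time. The class MA consists of the problems whose positive instances have polynomial-length certificates that can be checked in randomized polynomial time. One has BPP ⊆ MA ⊆ PSPACE, and the last inclusion is believed to be strict (Arora and Barak, 2009).

## 3 Formulation of the Control Problem

The plant has state $x_k\in\mathbb R^{n_x}$ and input $u_k\in\mathbb R^{n_u}$, and evolves as

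$$x_0=w_0,\qquad x_k=Ax_{k-1}+Bu_k+c+w_k,\quad k=1,\dots,n, \tag{1}$$

where the $w_k$ are independent standard Gaussian vectors. The examples are generated on the same plant by the policy $u_k\sim\mathcal N(Kx_{k-1},I)$.

A policy $\pi$ draws $u_k$ from a law $\pi_k$ that may depend on all past states and inputs. Let $f^n$ and $g^n$ be the trajectory laws under $\pi$ and under the example policy. By the chain rule,

$$J(\pi):=\mathcal D_{\rm KL}(f^n\|g^n)=\sum_{k=1}^n\mathbb E\,\mathcal D_{\rm KL}\big(\pi_k\,\|\,\mathcal N(Kx_{k-1},I)\big). \tag{2}$$

We also consider the linear-quadratic cost

$$J_q(\pi):=\sum_{k=1}^n\mathbb E\big[\|Kx_{k-1}\|^2+\|u_k\|^2\big]. \tag{3}$$

### 3.1 The control problem

**Problem 1.** *Given rational data $(A,B,c,K)$ and a horizon $n$ written in unary, find the infimum $J^*$ of $J$, or the infimum $J_q^*$ of $J_q$, over the policies that satisfy a prescribed one of the following constraints at every step:*

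- **(H)** *hard limits: $\mathbb P(u_k\in[0,1]^{n_u}\mid\text{past})=1$;*
- **(M)** *mean limits: $\mathbb E[u_k\mid\text{past}]\in[0,1]^{n_u}$.*

The *size* of an instance is $S:=n+n_x+n_u$. To approximate $J^*$ within a factor $r$ is to output a number in $[J^*,rJ^*]$.

**Remark 1.** With the cost $J$, this is a special case of Problem 1 in Gagliardi and Russo (2022). Constraint (H) is their bound constraint with zero tolerance, and (M) consists of $2n_u$ of their inequality constraints.

They use Markov policies, which does not change the optimal values. Indeed, replace $\pi_k$ by the conditional law of $u_k$ given $x_{k-1}$. This preserves the law of each pair $(x_{k-1},u_k)$ (Derman and Strauch, 1966), and hence the constraints and $J_q$. It does not increase $J$, by convexity of the divergence.

**Remark 2.** Without the constraints, $J^*=0$ and $J_q^*$ follows from a Riccati recursion. Without the noise, minimizing $J_q$ under (H) is a convex quadratic program. Each of these problems is solvable in polynomial time.

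## 4 Technical Results

The reduction passes through an auxiliary game. Lemma 1 shows that the game is hard, and Lemma 2 encodes it by linear equations. Theorem 1 builds these equations into a time-invariant plant.

**Problem 2 (routing game).** *A directed multigraph has vertex layers $V_0=\{v_0\},V_1,\dots,V_N$ and edge layers $E_1,\dots,E_N$, where $E_i$ goes from $V_{i-1}$ to $V_i$. Every edge of $E_i$ has a label $(j,a)$ with $1\le j\le i$ and $a\in\{0,1\}$. Given independent fair bits $b_1,\dots,b_N$, an edge labeled $(j,a)$ is* open *if $b_j=a$ and* closed *otherwise.*

*A player starts at $v_0$. At move $i$ she learns $b_i$ and must then cross an open edge of $E_i$ leaving her current vertex. She wins if she completes all $N$ moves. Find the* value *of the game, that is, her largest probability of winning.*

**Lemma 1.** *From a quantified Boolean formula $\Psi$ one can construct, in polynomial time, a routing game whose value is $1$ if $\Psi$ is true and at most $1/2$ if $\Psi$ is false.*

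*Proof:* See the appendix. □

The graph has polynomial size, so a mixture of the player's positions is described by polynomially many numbers. This is what makes a convex encoding possible. The game is nevertheless hard, because its edges can consult old coins.

**Lemma 2.** *Given a routing game and an integer $L\ge1$, one can construct integer matrices $C_i,D_i,G_i$ and integer vectors $d_i$, with $C_1=0$, that define residuals*

$$\rho^i:=C_iy^{i-1}+D_iy^i+G_i\xi^i+d_i,\qquad i=1,\dots,N. \tag{4}$$

*Here the $y^i$ range over cubes and the $\xi^i$ are independent standard Gaussian vectors. The construction time, the dimensions and the entries are polynomial in $L$ and in the size of the game. Moreover:*

**(R1)** *Suppose that the value is $1$. Fix any starting stage $i_0$, with $y^{i_0-1}=0$. There are functions $y^i=y^i(\xi^{i_0},\dots,\xi^i)$, with values in the cubes, such that $\rho^{i_0}=\dots=\rho^N=0$ with probability at least $1-e^{-L}$.*

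**(R2)** *Suppose that the value is at most $1/2$. Let $\mathcal F_0\subset\dots\subset\mathcal F_N$ be a filtration such that $\xi^i$ is $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$. If each $y^i$ is $\mathcal F_i$-measurable and lies in its cube, then $\rho:=(\rho^1,\dots,\rho^N)$ satisfies $\mathbb E\|\rho\|_1\ge1/(16N^4)$.*

*Proof:* Step 1 gives the equations and Step 2 proves (R1). Step 3 shows that fractional play is of no help. Step 4 shows that misreporting the coins is of no help either, which gives (R2).

**Step 1.** Set

$$\sigma:=4N^2,\qquad \kappa:=2048N^7L,\qquad \mu:=N\big(\sigma\sqrt{2/\pi}-\tfrac12\big).$$

Choose an integer $T$ such that $\Theta:=T/\kappa$ satisfies

$$\frac1{5N}\le\Theta-\mu\le\frac1{4N}. \tag{5}$$

The admissible interval for $T$ has length $\kappa/(20N)>100$, so $T$ can be found in polynomial time. Note that $1\le\Theta\le4N^3$.

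We play $\kappa$ copies of the game in parallel, and suppress the index of the copy. Each copy has its own coordinate $\zeta_i$ of $\xi^i\in\mathbb R^\kappa$, which defines its coin $b_i:=\mathbf 1\{\zeta_i\ge0\}$. At stage $i$, each copy has the following variables in $[0,1]$:

- a flow $\varphi_e$ for each edge $e\in E_i$;
- a record $s_{ij}$ of coin $j$, for each $j\le i$;
- a slack $o_{ija}$ for each label $(j,a)$ with $j\le i$;
- two payment variables $t_i^+$ and $t_i^-$.

One further variable $h_i\in[0,1]$ is shared by all copies, with $h_0:=0$. Together these variables form $y^i$. The entries of $\rho^i$ are the differences between the two sides of the equations

$$\sum_{e\in E_i\text{ leaving }v}\varphi_e-\sum_{e\in E_{i-1}\text{ entering }v}\varphi_e=\mathbf 1\{i=1\},\qquad v\in V_{i-1}, \tag{6a}$$

$$\sum_{e\in E_i\text{ labeled }(j,a)}\varphi_e+o_{ija}=as_{ij}+(1-a)(1-s_{ij}),\qquad j\le i,\ a\in\{0,1\}, \tag{6b}$$

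$$s_{ij}=s_{i-1,j},\qquad j<i, \tag{6c}$$

$$2s_{ii}-1+2T(t_i^+-t_i^-)=2\sigma\zeta_i, \tag{6d}$$

$$h_i-h_{i-1}=\sum_{\rm copies}(t_i^++t_i^-). \tag{6e}$$

Here $E_0:=\emptyset$, and (6a)–(6d) are imposed for every copy. These residuals have the form (4).

**Step 2.** Suppose that the value is $1$. Put $s_{ij}=b_j$ for $j\ge i_0$, and $s_{ij}=0$ for $j<i_0$. If $i_0=1$, let $\varphi$ be the indicator of the edges crossed by a strategy that always wins. If $i_0>1$, let $\varphi=0$. Then (6a) and (6c) hold, and (6b) holds with slacks in $\{0,1\}$.

Let $t_i^\pm$ be the positive and negative parts of $(\sigma\zeta_i+\frac12-b_i)/T$, and define $h_i$ by (6e). Truncate each of these numbers at $1$. We have $|\sigma\zeta_i+\frac12-b_i|=\big|\sigma|\zeta_i|-\frac12\big|$. Hence no truncation occurs, and all residuals vanish, whenever

$$Y:=\frac1\kappa\sum_{\rm copies}\sum_{i=1}^N\Big|\sigma|\zeta_i|-\tfrac12\Big|\le\Theta .$$

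The density of $\sigma\zeta_i$ is at most $1/(\sigma\sqrt{2\pi})$, so

$$\mathbb EY=\mu+2N\,\mathbb E\big(\tfrac12-\sigma|\zeta_1|\big)_+\le\mu+\frac{N}{2\sigma\sqrt{2\pi}}\le\mu+\frac1{20N}.$$

By (5), $\Theta-\mathbb EY\ge1/(8N)$. Also, $Y$ is a $\sigma\sqrt{N/\kappa}$-Lipschitz function of the Gaussians. Concentration gives

$$\mathbb P(Y>\Theta)\le\exp\!\big(-\kappa/(128N^3\sigma^2)\big)=e^{-L},$$

which proves (R1).

**Step 3.** Assume the hypotheses of (R2), and fix one copy. Let $Z_i$ be the total flow on the closed edges of $E_i$. Let $F_i$ be the $\ell^1$ norm of the residuals of (6a) at stage $i$. We claim that

$$\mathbb E\sum_{i=1}^N(Z_i+F_i)\ge\tfrac12. \tag{7}$$

For $v\in V_i$, let $\psi_i(v)$ be the smallest probability of losing from $v$, given $b_1,\dots,b_i$. Then $\psi_N=0$ and $\psi_0(v_0)\ge1/2$.

For $v\in V_{i-1}$, let $\tilde\psi_i(v)$ be the minimum of $\psi_i(v')$ over the open edges from $v$ to a vertex $v'$, or $1$ if there is no such edge. Since $b_i$ is fair and independent of $\mathcal F_{i-1}$,

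$$\psi_{i-1}(v)=\mathbb E[\tilde\psi_i(v)\mid\mathcal F_{i-1}].$$

Let $\mathrm{in}_i(v)$ be the flow entering $v\in V_i$, with $\mathrm{in}_0(v_0):=1$. Every edge $e$ from $v$ to $v'$ satisfies $\psi_i(v')\ge\tilde\psi_i(v)-\mathbf 1\{e\text{ closed}\}$. Multiply by $\varphi_e$, sum over $E_i$, and use $0\le\tilde\psi_i\le1$. This gives

$$\sum_{v'\in V_i}\mathrm{in}_i(v')\psi_i(v')\ge\sum_{v\in V_{i-1}}\mathrm{in}_{i-1}(v)\tilde\psi_i(v)-F_i-Z_i .$$

Because $\mathrm{in}_{i-1}$ is $\mathcal F_{i-1}$-measurable, we may replace $\tilde\psi_i$ by $\psi_{i-1}$ after taking expectations. Summing over $i$ yields $0\ge\psi_0(v_0)-\mathbb E\sum_i(F_i+Z_i)$, which proves (7).

**Step 4.** For the fixed copy, let $R_a,R_b,R_c,R_d$ be the $\ell^1$ norms, over all stages, of the residuals of (6a)–(6d). In particular, $R_a=\sum_iF_i$.

The closed labels are those with $a=1-b_j$. For these, the right-hand side of (6b) equals $|s_{ij}-b_j|$. This is at most $|s_{jj}-b_j|$ plus the sum of the absolute residuals of (6c) for coin $j$. Since the slacks are nonnegative,

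$$\sum_iZ_i\le R_b+NR_c+N\sum_j|s_{jj}-b_j|. \tag{8}$$

For every $s\in[0,1]$, checking the two signs of $\zeta_j$ shows that

$$|\sigma\zeta_j+\tfrac12-s|\ge\sigma|\zeta_j|-\tfrac12+|s-b_j|.$$

Together with (6d), this gives

$$\mathbb E\sum_j|s_{jj}-b_j|\le T\,\mathbb E\sum_j(t_j^++t_j^-)-\mu+\mathbb ER_d. \tag{9}$$

Combining (7), (8) and (9),

$$\tfrac12\le N\,\mathbb E(R_a+R_b+R_c+R_d)+N\Big(T\,\mathbb E\sum_j(t_j^++t_j^-)-\mu\Big).$$

Now average over the copies. Let $R_e$ be the $\ell^1$ norm of the residuals of (6e). Since $h_N\le1$, the sum of all payment variables is at most $1+R_e$. Using $T/\kappa=\Theta\ge1$ and (5), we obtain

$$\tfrac12\le N(\Theta-\mu)+N\Theta\,\mathbb E\|\rho\|_1\le\tfrac14+4N^4\,\mathbb E\|\rho\|_1 .$$

This proves (R2). □

We can now state the main result.

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Given a quantified Boolean formula $\Psi$ and an integer $\lambda\ge2$, let $P:=(|\Psi|+\lceil\ln\lambda\rceil)^{c_0}$. In time polynomial in $P$ one can construct data $(A,B,c,K)$, with $A^2=0$, with $n_x,n_u\le P$, and with integer entries of modulus at most $\lambda P$, such that for every horizon $n\ge P$:*

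**(R1)** *If $\Psi$ is true, there is a policy that satisfies (H), does not depend on $n$, and has $J\le nP$ and $J_q\le nP$.*

**(R2)** *If $\Psi$ is false, every policy that satisfies (M) has $J\ge n(\lambda^2/P-P)$ and $J_q\ge n\lambda^2/P$.*

*Proof:* Step 1 builds a plant that starts a new instance of (4) at every time-step. Steps 2 and 3 prove (R1) and (R2). We write "poly" for quantities bounded by a fixed power of $|\Psi|+\lceil\ln\lambda\rceil$. The constant $c_0$ is chosen so that $P$ exceeds all of them.

**Step 1.** Apply Lemma 1, and then Lemma 2 with $L:=\lceil4\ln\lambda\rceil$. Let $q$ be the total number of residuals.

The input is $u_k=(y_k,y_k')$, where $y_k=(y_k^1,\dots,y_k^N)$ and $y_k'\in\mathbb R^q$. The state is $x_k=(m_k,\xi_k,z_k)$. Here $m_k$ has the dimension of $y_k$, $\xi_k=(\xi_k^1,\dots,\xi_k^N)$, and $z_k\in\mathbb R^q$.

Set $y_0:=0$. Arrange the matrices of Lemma 2 into $C,D,G,d$ so that the $i$-th block of

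$$\rho_k:=Cy_{k-1}+Dy_k+G\xi_{k-1}+d$$

is $C_iy_{k-1}^{i-1}+D_iy_k^i+G_i\xi_{k-1}^i+d_i$. Define the plant and the example gain by

$$\begin{aligned}m_k&=\lambda y_k+w_k^m,\\ \xi_k&=w_k^\xi,\\ z_k&=Cm_{k-1}+\lambda(Dy_k+G\xi_{k-1}+d)+w_k^z,\\ Kx_k&=(0,z_k).\end{aligned} \tag{10}$$

The matrix $A$ maps the first two blocks of the state into the third, and maps the third to zero. Hence $A^2=0$. The bounds on dimensions and entries follow from Lemma 2. For $k\ge1$,

$$z_k=\lambda\rho_k+Cw_{k-1}^m+w_k^z. \tag{11}$$

For an integer $\tau>-N$, define *diagonal* $\tau$ by $y^i:=y^i_{\tau+i}$ and $\xi^i:=\xi^i_{\tau+i-1}$. Its residual (4) at stage $i$ is the $i$-th block of $\rho_{\tau+i}$. Distinct diagonals involve disjoint variables, noises and residuals. A diagonal with $\tau\ge0$ starts at stage $1$. A diagonal with $\tau<0$ starts at stage $i_0=1-\tau$, with $y^{i_0-1}=0$.

**Step 2.** Let $\Psi$ be true. On each diagonal use the functions of Lemma 2 (R1), and call the resulting vectors $y_k^*$. They depend only on $\xi_0,\dots,\xi_{k-1}$, which are components of past states.

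Let $\rho_k^*$ be the corresponding residual. Each of its blocks vanishes with probability at least $1-e^{-L}$, and $\mathbb E\|\rho_k^*\|^4\le\mathrm{poly}$. By the Cauchy-Schwarz inequality,

$$\mathbb E\|\rho_k^*\|^2\le\mathrm{poly}\cdot e^{-L/2}\le\mathrm{poly}/\lambda^2.$$

The policy applies $y_k=(1-1/\lambda)y_k^*+\nu_k/\lambda$, where $\nu_k$ is uniform on the cube. It draws $y_k'$ uniformly from its cube, and all these draws are independent. This policy satisfies (H).

We have $\|\rho_k-\rho_k^*\|\le\mathrm{poly}/\lambda$. So (11) gives $\mathbb E\|z_k\|^2\le\mathrm{poly}$ for $k\ge1$, and the same bound holds for $z_0=w_0^z$. Hence $J_q\le n\cdot\mathrm{poly}$.

Given the past, $u_k$ is uniform on a box of volume at least $\lambda^{-n_u}$. The $k$-th term of (2) is therefore at most

$$n_u\ln\lambda+\tfrac{n_u}2\ln2\pi+\tfrac12\mathbb E\|u_k-Kx_{k-1}\|^2\le n_u(\ln\lambda+2)+\mathbb E\|z_{k-1}\|^2\le\mathrm{poly}.$$

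This proves (R1).

**Step 3.** Consider any policy that satisfies (M). We may assume that the cost in question is finite. Then each $y_k$ is square integrable. This is clear for $J_q$, and follows from Property 1 for $J$.

By Property 1, the $k$-th term of (2) is at least

$$\tfrac12\mathbb E\big\|\mathbb E[y_k'\mid\text{past}]-z_{k-1}\big\|^2\ge\tfrac14\mathbb E\|z_{k-1}\|^2-\tfrac q2,$$

because the conditional mean lies in the cube. Thus, whether $\Psi$ is true or false,

$$\sum_{k=0}^{n-1}\mathbb E\|z_k\|^2\le\min\{4J+2nP,\ J_q\}. \tag{12}$$

Now let $\Psi$ be false. Let $\mathcal G$ be the σ-field generated by all the $\xi_k$, and put $\bar y_k:=\mathbb E[y_k\mid\mathcal G]$. The vectors $\xi_k,\xi_{k+1},\dots$ are independent of $(y_k,\xi_0,\dots,\xi_{k-1})$, so

$$\bar y_k=\mathbb E[y_k\mid\xi_0,\dots,\xi_{k-1}].$$

By (M) and the tower property, $\bar y_k$ lies in the cube.

Let $\bar\rho_k$ be the residual obtained by using $\bar y$ in place of $y$. The noises $w^m$ and $w^z$ are centered and independent of $\mathcal G$. So (11) gives $\mathbb E[z_k\mid\mathcal G]=\lambda\bar\rho_k$, and Jensen's inequality gives $\mathbb E\|z_k\|^2\ge\lambda^2\,\mathbb E\|\bar\rho_k\|^2$.

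The diagonals $\tau=0,\dots,n-N-1$ lie entirely within the times $1,\dots,n-1$. Lemma 2 (R2) applies to $\bar y$ on each of them, with $\mathcal F_i$ generated by $\xi_0,\dots,\xi_{\tau+i-1}$. Since $\|\rho\|^2\ge\|\rho\|_1^2/q$ and $n\ge P\ge2N$,

$$\sum_{k=0}^{n-1}\mathbb E\|z_k\|^2\ge\frac{\lambda^2(n-N)}{256N^8q}\ge\frac{4n\lambda^2}{P}. \tag{13}$$

Inequalities (12) and (13) prove (R2). □

**Remark 3.** The bounds hold for all $n\ge P$, with a single policy in (R1). Dividing by $n$, the same gap holds for the long-run average cost. Also, $BK=0$ in (10), so the closed loop that generates the examples is stable as well.

**Corollary 1.** *Consider Problem 1 with either cost and with either (H) or (M), for plants with $A^2=0$ and integer data.*

**(R1)** *For every $a\ge1$ there is a $\gamma$ such that approximating the optimal cost within the factor $S^a$ is PSPACE-hard, even if all entries have modulus at most $S^\gamma$.*

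**(R2)** *If the entries are written in binary and are otherwise unrestricted, the same holds for the factor $2^{S^\delta}$, for some absolute constant $\delta>0$.*

*Proof:* Take $n=P$, so that $P\le S\le3P$. Since (H) implies (M), both parts of Theorem 1 apply under either constraint. An approximation within the factor $r\ge1$ therefore decides $\Psi$ whenever

$$\lambda^2\ge6rP^2. \tag{14}$$

For both choices of $\lambda$ below, $P\le(2|\Psi|)^{c_0}$ once $|\Psi|$ is large. Shorter formulas can be decided directly.

For (R1), take $\lambda=|\Psi|^{\gamma-1}$ with $\gamma:=\lceil c_0(a+2)\rceil+1$. The entries are then at most $\lambda P\le S^\gamma$. For (R2), take $\lambda=2^{|\Psi|}$ and $\delta=1/(2c_0)$. In both cases (14) holds for large $|\Psi|$. □

**Corollary 2.** *Consider multistage stochastic linear programs with relatively complete recourse, fixed matrices of polynomially bounded integers, and stagewise independent Gaussian right-hand sides. If the dimension and the number of stages are part of the instance, approximating the optimal value to an inverse-polynomial additive error is PSPACE-hard.*

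*Proof:* Apply Lemmas 1 and 2 with $L=|\Psi|$, and minimize $\mathbb E\|\rho\|_1$ over nonanticipative $y^i$ in the cubes. Splitting each residual into its positive and negative parts gives a program of the stated kind. If $\Psi$ is true, its value is at most $\mathrm{poly}(|\Psi|)\,e^{-|\Psi|/2}$, by the Cauchy-Schwarz inequality. If $\Psi$ is false, its value is at least $1/(16N^4)$. □

For the KL cost with hard limits, the next result shows that PSPACE is exactly the right class.

**Proposition 1.** *Under (H), $J^*$ can be computed to additive error $2^{-j}$ in space polynomial in $j$, in $n$ and in the bit length of the data.*

*Proof:* See the appendix. □

## 5 An algorithm from Theorem 1

A designer might not need the optimal cost, and might be willing to spend a very long time offline in exchange for a controller that is cheap to run. Theorem 1 obstructs this too, because any good controller can be used to decide $\Psi$.

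**Definition 1.** A *digital controller* of size $s$ is a sequence of $n$ Boolean circuits of total size at most $s$. The $k$-th circuit reads a shared string of fair random bits and the states $x_0,\dots,x_{k-1}$, clipped to $[-2^s,2^s]$ and rounded down to multiples of $2^{-s}$. It outputs the corners of a box in $[0,1]^{n_u}$, possibly a single point. The input $u_k$ is drawn uniformly from that box.

**Algorithm 1** (deciding a formula with a controller).

1. Given $\Psi$ and $a$, build the instance of Corollary 1 (R1), with $n=P$.
2. Obtain a digital controller for this instance.
3. Simulate polynomially many independent closed-loop runs. For each run compute $Y:=\lambda^{-2}\sum_{k=0}^{n-1}\|z_k\|^2$.
4. Declare $\Psi$ true if and only if the average of $Y$ is below $2$.

**Corollary 3.** *Fix $a\ge1$ and either cost, and consider the instances of Corollary 1 (R1) under (H).*

**(R1)** *If every instance has a digital controller of size polynomial in $S$ whose cost is at most $S^a$ times the optimum, then PSPACE = MA.*

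**(R2)** *If such a controller can be found in randomized polynomial time, then PSPACE = BPP.*

*Proof:* If $\Psi$ is false, (13) gives $\mathbb EY\ge4$ for every digital controller. If $\Psi$ is true and the controller is within the factor $r=S^a$, then (12), Theorem 1 (R1) and (14) give

$$\mathbb EY\le6rP^2/\lambda^2\le1.$$

The inputs lie in the cube, so (11) shows that $\mathbb EY^2$ is polynomially bounded for every controller. By Chebyshev's inequality, polynomially many exact runs separate the two cases with probability at least $0.99$.

Finite precision is enough for the simulation. Each state coordinate is a standard Gaussian plus an independent term. It therefore lies within $\eta$ of the grid $2^{-s}\mathbb Z$ with probability $O(2^s\eta)$. Couple the simulated runs with exact ones. With polynomially many digits, except on an event of exponentially small probability, the circuits receive identical readings in both and the values of $Y$ are exponentially close.

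Algorithm 1 thus runs in randomized polynomial time once the controller is given. Using the controller as a certificate proves (R1), and synthesizing it proves (R2). □

## 6 Illustrative example

A game with two moves shows how the equations (6) work. At the first move the player chooses freely between vertices $v^0$ and $v^1$. From $v^a$ there is a single edge, labeled $(2,a)$. She must therefore guess $b_2$, and the value is $1/2$.

A convex controller can hedge by sending flow $\theta$ to $v^1$ and $1-\theta$ to $v^0$. After $b_2$ is revealed, the expected flow facing a closed edge is $1/2$ for every $\theta$, in agreement with (7).

The controller can also misreport the coin. With $\theta=1/2$ and $s_{22}=1/2$, both edges look half open, and (6a)–(6c) hold exactly. But (6d) then requires an expected payment $T\,\mathbb E(t_2^++t_2^-)$ of at least $\sigma\sqrt{2/\pi}$. The expected total payment of the copy is then at least $\mu+1/2$. The limit $h_2\le1$ allows only $\Theta\le\mu+1/8$ per copy, so (6e) must fail if all copies behave in this way.

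This also explains the parallel copies. An honest total payment fluctuates, but its average over many copies almost never exceeds $\Theta$. Honest play is then almost free, which is why the gap in Theorem 1 is multiplicative.

## 7 Conclusions

Imposing actuator limits on linear-Gaussian examples turns a trivial imitation problem into one that is PSPACE-hard to approximate within any polynomial factor. This holds with exact knowledge of all densities, so more data cannot remove the difficulty. It holds for limits on the mean as well as for hard limits, and for the linear-quadratic cost as well as for the KL cost. Unless the complexity classes above collapse, efficient methods with guarantees for all instances must use structure beyond linearity, stability and convexity.

Our instances have many inputs, gains that grow with the dimension, and a constant drift. We leave open the complexity of time-invariant plants with a single input, and whether a multiplicative gap persists with symmetric limits and no drift.

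## A Appendix: proofs of the technical results

### A.1 Proof of Lemma 1

We use the protocol of Shen (1992). We check that its verifier needs only logarithmic memory if it can reread its coins. Space-bounded verifiers go back to Condon (1991), among others.

**Step 1.** We may assume that every variable occurs at most three times. To arrange this, replace each occurrence of a variable $X$ by a new variable, quantified existentially and innermost. Then add a cycle of implications through $X$ and its copies.

Write $\Psi=Q_1X_1\cdots Q_\nu X_\nu\,\phi$ and put $H:=\nu(\nu+1)$. Let $\mathbb F$ be the field with $2^\ell$ elements, where $\ell:=\lceil\log_2 6H\rceil$. Represent the literals by $X_v$ and $1-X_v$, and define

$$\Phi:=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }l\text{ of the clause}}(1-l)\Big).$$

This polynomial agrees with $\phi$ on Boolean points and has degree at most $3$ in each variable.

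For a polynomial $p$, let $p^0$ and $p^1$ be its restrictions to $X_v=0$ and $X_v=1$. Define

$$\forall_vp:=p^0p^1,\qquad\exists_vp:=1-(1-p^0)(1-p^1),\qquad\mathsf L_vp:=(1-X_v)p^0+X_vp^1 .$$

Let $O_1,\dots,O_H$ be the list of operators

$$Q_1,\mathsf L_1,\dots,\mathsf L_\nu,\ \ Q_2,\mathsf L_1,\dots,\mathsf L_\nu,\ \ \dots,\ \ Q_\nu,\mathsf L_1,\dots,\mathsf L_\nu,$$

where $Q_v$ acts on $X_v$. Set $p_H:=\Phi$ and $p_{h-1}:=O_hp_h$.

Each quantifier acts on a multilinear polynomial, so every $p_h$ has degree at most $3$ in each variable. The operators $\mathsf L_v$ preserve values at Boolean points and introduce no new variable. Hence $p_0$ is a constant, equal to the truth value of $\Psi$.

**Step 2.** The verifier maintains a point $r\in\mathbb F^\nu$, initially $0$, and a claim $\chi\in\mathbb F$, initially $1$. In round $h$, let $X_v$ be the variable of $O_h$. The round proceeds as follows:

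1. The player chooses a univariate polynomial $\omega$ of degree at most $3$.
2. The verifier checks that $\chi$ equals the formula for $O_h$, evaluated at $p^0=\omega(0)$, $p^1=\omega(1)$ and $X_v=r_v$.
3. The verifier replaces $r_v$ by a fresh uniform element of $\mathbb F$, and sets $\chi:=\omega(r_v)$.

After round $H$, the verifier checks that $\chi=\Phi(r)$.

Let $\omega^*$ be $p_h$ as a polynomial in $X_v$, with the other coordinates fixed at $r$. If $\Psi$ is true, choosing $\omega=\omega^*$ in every round passes all checks.

Suppose instead that $\chi\ne p_{h-1}(r)$ at the start of round $h$, and that the check passes. Then $\omega\ne\omega^*$. So the new claim equals $p_h(r)$ with probability at most $3/|\mathbb F|$. If $\Psi$ is false, the player therefore passes all checks with probability at most $3H/|\mathbb F|\le1/2$.

**Step 3.** The verifier need not store $r$. At any time, each $r_v$ is either $0$ or a block of $\ell$ coins whose positions are known in advance, and it can be reread.

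During a round, the verifier stores $\chi$, four coefficients and the field element being read. During the evaluation of $\Phi$, it stores $\chi$, two running products and the element being read. Let the vertices of each layer after $V_0$ be the possible memory contents. There are at most $|\mathbb F|^6\le(12H)^6$ of them.

The edges are as follows:

- Choosing $\omega$ is one move. Each choice has two parallel edges, labeled $(1,0)$ and $(1,1)$, so it is always available.
- Reading coin $j$ is one move. The edges labeled $(j,0)$ and $(j,1)$ lead to the updated memory contents.
- Arithmetic is built into these updates, and an edge that would fail a check is omitted.

The fresh element of a round consists of the $\ell$ coins revealed in the $\ell$ moves after the check. It is thus independent of everything the player knew when she chose $\omega$. The number of moves is polynomial in $|\Psi|$, and the player wins exactly when all checks pass. □

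### A.2 Proof of Proposition 1

Let $W$ be a standard Gaussian vector. Dynamic programming and the Gibbs variational principle give $J^*=\mathbb E\mathcal V_0(W)$, where $\mathcal V_n=0$ and

$$\mathcal V_{k-1}(x)=-\ln\int_{[0,1]^{n_u}}e^{-\mathcal Q_k(x,u)}\,du,$$

$$\mathcal Q_k(x,u)=\tfrac12\|u-Kx\|^2+\tfrac{n_u}2\ln2\pi+\mathbb E\mathcal V_k(Ax+Bu+c+W).$$

The quantity $-\ln\int e^{-\mathcal Q}$ lies between $\inf\mathcal Q$ and $\sup\mathcal Q$, and is nonexpansive in $\mathcal Q$ for the supremum norm. Backward induction then gives a number $\Lambda$, with polynomially many digits, with the following property. For every $r$, on the set $\{\|x\|\le r\}$, the functions $\mathcal V_k$ and $\mathcal Q_k$ are bounded by $\Lambda(1+r)^2$ and are $\Lambda(1+r)$-Lipschitz.

Clip each coordinate of $W$ at $\pm r_0$, with $r_0\ge1$, and round it to a grid of mesh $\eta$. Replace the integral by the average over a grid of the same mesh. Every state reached now has norm at most $2^{\rm poly}r_0$. At such a state, these changes alter one step of the exact recursion by at most $2^{\rm poly}r_0(\eta+e^{-r_0^2/4})$.

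By nonexpansiveness, the errors add over the steps. Polynomial values of $r_0$ and $\ln(1/\eta)$ therefore make the total error at most $2^{-j-1}$.

Evaluate the resulting finite recursion depth first, subtracting the smallest exponent before exponentiating. Each of the $2n+1$ levels stores a state, a grid index and a few running quantities. Polynomially many digits for these, and for the Gaussian cell probabilities, keep the arithmetic error below $2^{-j-1}$. □
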